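# Mutual Online Concept Learning on Networks: The Exact Convergence Condition

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agents that have no outside teacher can try to form a shared concept by correcting one another. Wang and Gasser proved that their mutual perceptron algorithm makes finitely many mistakes, provided that all margins arising during play stay within a factor $3/2$ of each other. This paper removes every hypothesis on the margins that arise during play. Suppose $N$ agents meet in random pairs on a connected network, instances have length at most $\kappa$, and the *average initial* weight vector has margin $\gamma$. We show that if the learning rate satisfies $\lambda\kappa^2<\gamma N/(N-1)$, then the population converges almost surely to the concept of that average vector. This holds even if an adaptive adversary picks each instance before the pair is drawn. The threshold is the same for all networks and is sharp on each of them. We also give a dimension-free bound on the expected mistakes, weighted by effective resistance, that is asymptotically attained on every network, including its constant. Finally, we treat teacher-produced instances, unknown margins, and multiple categories.

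### Categories and Subject Descriptors

I.2.11 [**Distributed Artificial Intelligence**]: Multiagent systems; I.2.6 [**Artificial Intelligence**]: Learning

### Keywords

Mutual learning, Perceptron algorithm, Mistake bounds, Consensus, Effective resistance

## 1. INTRODUCTION

An open multi-agent system cannot count on a designer to fix its concepts in advance. A basic question is therefore whether simple local corrections suffice for a population to agree on a concept. Wang and Gasser [13] formalized this question as *mutual online concept learning* (MOCL). In their algorithm, two agents that disagree about an instance each take a perceptron step toward the other's label.

Their main theorem assumes that instances have length at most $\kappa$, and that every margin $|w\cdot x|$ arising during play lies in an interval $[\gamma_0,\beta]$ with $\beta/\gamma_0\le 3/2$. With learning rate $\gamma_0/(2\kappa^2)$, it bounds the number of mistakes by $\kappa^2\Delta_\sigma/\gamma_0^2$, where $\Delta_\sigma=\sum_{i<j}\|w_i-w_j\|^2$ is computed from the initial weights. Four issues remain.

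1. The ratio condition is severe. The simulation in [13] converges with a ratio of $48$.
2. Even the lower bound $\gamma_0$ is an assumption about the future of the run. Agents that change their minds pass near their decision boundaries, so small margins are to be expected.
3. The theorem does not identify the concept that is formed.
4. It does not determine the admissible learning rates, the true number of mistakes, or the effect of who can talk to whom.

We address all four. The only margin assumed is the margin $\gamma$ of the average initial weight vector. On a finite set of nonzero instances, it is positive for almost every initialization. Our convergence condition is

$$\lambda\kappa^2<\frac{N}{N-1}\,\gamma. \tag{1}$$

Under (1), Theorem 2 proves convergence on every connected network, identifies the limit, and bounds the mistakes. For uniformly random pairs and the best learning rate, the expected number of mistakes is at most

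$$\frac{2(N-1)^2}{N^3}\cdot\frac{\kappa^2\Delta_\sigma}{\gamma^2}. \tag{2}$$

Theorem 3 treats instances that depend on the teacher, as in the game of [13]. Theorems 4 and 5 show that neither condition (1) nor the constant in the bound of Theorem 2 can be improved on any network.

## 2. FRAMEWORK OF MUTUAL LEARNING ON A NETWORK

There are $N\ge2$ agents. We use the framework of [13] and add a communication network.

**Instance.** An instance is a point $x$ of a set $X\subseteq\mathbb R^n$, which may be infinite.

**Concept.** Agent $i$ holds a vector $w_i\in\mathbb R^n$ and labels $x$ by $f_i(x)=\mathrm{sgn}(w_i\cdot x)$, where $\mathrm{sgn}(0)=-1$. The *state* is $(w_1,\dots,w_N)$.

**Mean concept.** Let $\bar w=\frac1N\sum_i w_i$. The *mean concept* is $\bar f(x)=\mathrm{sgn}(\bar w\cdot x)$. Agent $i$ *dissents* on $x$ if $f_i(x)\ne\bar f(x)$. No agent knows $\bar w$.

**Network.** A network is a probability distribution $(p_e)$ on unordered pairs of agents whose support is a connected graph. Pairs in the support are *edges*. The *complete network* is the uniform distribution on all pairs.

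### 2.1 Comments

**Closely related work: interacting learners.** Metzler, Kinzel and Kanter [11] studied the same update for two perceptrons, and a variant on a ring. They worked with Gaussian inputs in the limit of infinite dimension, and they observed that the sum of the weight vectors is conserved. That observation is our starting point. Recent guarantees for distributed perceptrons [9] use true labels and a server that aggregates updates. Those for peer-to-peer distillation [7] use soft predictions. In MOCL there are no true labels, and only instances and their labels are exchanged.

**Closely related work: gossip and coordinate descent.** The variance is the standard potential for gossip averaging [2], and Lemma 2 is an elementary use of it. Scalar quantized gossip [10, 3] exhibits the swaps that appear in Theorem 4. The reachability argument in Theorem 3(a) also follows the pattern of those papers. Necoara, Nesterov and Glineur [12] used the norm given by the Laplacian pseudoinverse to analyze smooth optimization under a sum constraint. Lemma 1(a) is Foster's theorem [8], and the vertex sums of resistances in Definition 1 also occur in [6].

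The step specific to this paper is to center the pseudoinverse norm at *unequal* multiples of $\bar w$, given by these vertex sums. This makes the network cancel out of the convergence condition.

### 2.2 Two example scenarios

**A well-mixed community.** Any two agents may meet, and instances are Boolean feature vectors with a constant coordinate, so $X=\{1\}\times\{0,1\}^{n-1}$. This is the setting of lexicon formation in [13].

**A ring of neighbors.** Each agent meets only its two neighbors. We will see that the ring tolerates exactly the same learning rates as the well-mixed community. Its worst-case number of mistakes is larger by a factor of order $N^2$.

## 3. SINGLE-AGENT ONLINE CONCEPT LEARNING

A single perceptron that mislabels an instance $x$ with true label $y$ replaces $w$ by $w+\lambda yx$. The increment has nonpositive inner product with $w$. On a finite instance set, this fact alone keeps the weights bounded, whether or not a target concept exists.

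**THEOREM 1. Perceptron Cycling Theorem** (Block and Levin [1]). *For every finite $F\subset\mathbb R^d$ there is a constant $B_F$ with the following property. If $W_{t+1}-W_t\in F$ and $W_t\cdot(W_{t+1}-W_t)\le0$ at every step of a sequence, then $\|W_t\|\le\|W_0\|+B_F$ for all $t$.*

We use this result only in Theorem 3(a).

## 4. MUTUAL ONLINE CONCEPT LEARNING ON A NETWORK

### 4.1 Mutual Concept Learning Game

Each round involves a teacher $T$, a learner $L$ and an instance $x$. The learner predicts $f_L(x)$ and the teacher announces $y=f_T(x)$. A *mistake* occurs if these labels differ. We consider two ways to set up a round.

1. **Common source.** The instance is chosen by any randomized rule, which may inspect the entire history and all weights. The pair is then drawn independently from the network. Either member may be the teacher.
2. **Teacher production.** The pair is drawn first, a fair coin selects the teacher, and the teacher generates the instance.

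Teachers that all sample from one fixed distribution fit both descriptions.

A second example of teacher production, following the game of [13], is *label-first production* with a base distribution $\mu$ on $X$. The teacher picks $y\in\{1,-1\}$ uniformly and draws $x$ from $\mu$ conditioned on $f_T(x)=y$. If one of its two classes has measure zero, it draws from $\mu$.

### 4.2 The Mutual Perceptron Algorithm

We use the algorithm of [13] without modification. Weights change only after a mistake, by the rule

$$w_L\leftarrow w_L+\lambda yx,\qquad w_T\leftarrow w_T-\lambda yx, \tag{3}$$

where $\lambda>0$. The vector $\bar w$ never changes, so $\bar f$ is fixed by the initial state.

In a mistake, exactly one of the two agents dissents. Whichever of them is the teacher, (3) adds $\lambda\bar f(x)x$ to the dissenter's weights and subtracts it from the partner's.

### 4.3 Proof of Convergence

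A single mistake can increase the distance between agents. On a sparse network this can even be true of every mistake available on the current instance. We therefore look for a different measure of distance, one that decreases on average whenever anyone dissents.

*Assumption 1.* $\|x\|\le\kappa$ for all $x\in X$.

*Assumption 2.* $|\bar w\cdot x|\ge\gamma>0$ for all $x\in X$.

Throughout, we write

$$\Gamma=\frac{N\gamma}{N-1},\qquad \delta=\lambda(\Gamma-\lambda\kappa^2).$$

Condition (1) says that $\delta>0$.

Let $\mathbf 1_D\in\mathbb R^N$ be the indicator vector of a set $D$ of agents. For each edge $e=\{i,j\}$, fix an orientation and put $b_e=\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}}$. Let $\Lambda=\sum_e p_eb_eb_e^{\top}$ be the Laplacian and $G$ its pseudoinverse. By connectivity, $\Lambda G=G\Lambda=\Pi$, the orthogonal projection onto vectors with zero sum.

*Definition 1.* The *resistance* of an edge and the *share* of an agent are

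$$r_e=\frac{b_e^{\top}Gb_e}{N-1},\qquad h_i=\frac N2\sum_{e\ni i}p_er_e .$$

*Definition 2.* Let $U$ be the $N\times n$ matrix with rows $u_i=w_i-h_i\bar w$. The *potential* is

$$\Phi=\frac{\mathrm{tr}(U^{\top}GU)}{N-1}\ \ge 0.$$

Its value after $t$ rounds is $\Phi_t$.

*Definition 3.* Let $D=D(x)$ be the set of agents that currently dissent on $x$. The *dissent* on $x$ is $\varepsilon(x)=\frac1N\sum_{i\in D}h_i$. We write $\varepsilon_t$ for the dissent on the instance of round $t$, before the update.

*Definition 4.* $M$ is the total number of mistakes. $M_r$ is the total when a mistake on edge $e$ is given weight $r_e$.

The first lemma relates these quantities to their unweighted versions.

**LEMMA 1.** *Let $d_i=\sum_{e\ni i}p_e$ be the probability that agent $i$ plays in a round.*

*(a) $\sum_ep_er_e=1$ and $\sum_ih_i=N$. Hence $\Pi U=U$.*

*(b) If $i\in e$, then $r_e\ge 1/((N-1)d_i)$. Hence $h_i>1/2$ and $M\le(N-1)M_r$. If all agents play equally often, then $M\le2M_r$.*

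*(c) On the complete network, $r_e=h_i=1$ and $\Phi=\frac12\sum_i\|w_i-\bar w\|^2$. Hence $M_r=M$ and $\Phi_0=\Delta_\sigma/(2N)$.*

PROOF. (a) We have $\sum_ep_eb_e^{\top}Gb_e=\mathrm{tr}(G\Lambda)=N-1$. Each edge has two ends, so $\sum_i h_i=N$ and $\sum_iu_i=0$.

(b) Since $\Pi b_e=b_e$, the Cauchy–Schwarz inequality gives

$$1=|b_e^{\top}\mathbf 1_{\{i\}}|=|(G^{1/2}b_e)^{\top}\Lambda^{1/2}\mathbf 1_{\{i\}}|\le\sqrt{(N-1)r_ed_i}.$$

Thus $h_i\ge N/(2(N-1))$. The claims about $M$ follow from $d_i\le1$, and from $d_i=2/N$ when agents play equally often.

(c) Here $\Lambda=\frac2{N-1}\Pi$ and $G=\frac{N-1}2\Pi$. Substitute these, and use $\sum_{i<j}\|w_i-w_j\|^2=N\sum_i\|w_i-\bar w\|^2$. □

The next lemma describes the ordinary variance, on any network.

**LEMMA 2.** *Let $V=\frac12\sum_i\|w_i-\bar w\|^2$. A mistake on $x$ changes $V$ by $-\lambda g+\lambda^2\|x\|^2$, where $g=|w_T\cdot x|+|w_L\cdot x|$.*

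PROOF. By (3), the change is $\lambda y(w_L-w_T)\cdot x+\lambda^2\|x\|^2$. In a mistake, $yw_T\cdot x\ge0\ge yw_L\cdot x$. □

This already removes the ratio condition of [13]. If teachers always have margin at least $\gamma_0$ and $\lambda=\gamma_0/(2\kappa^2)$, each mistake lowers $V$ by at least $\gamma_0^2/(4\kappa^2)$. Every run then has

$$M\le \frac2N\cdot\frac{\kappa^2\Delta_\sigma}{\gamma_0^2},$$

which improves the earlier bound by a factor $N/2$. To remove $\gamma_0$ as well, we use the following identity.

**LEMMA 3.** *Fix a state and an instance $x$. Let $\partial D$ be the set of edges with exactly one end in $D=D(x)$. If the pair is drawn from the network, the new potential $\Phi'$ satisfies*

$$\mathbb E\Phi'-\Phi=-\frac{2\lambda}{N-1}\sum_{i\in D}\bigl(|w_i\cdot x|+h_i|\bar w\cdot x|\bigr)+\lambda^2\|x\|^2\sum_{e\in\partial D}p_er_e. \tag{4}$$

PROOF. Put $v=\bar f(x)x$. The number $b_e^{\top}\mathbf 1_D$ is $\pm1$ for $e\in\partial D$ and is zero otherwise. By Section 4.2, drawing $e$ replaces $U$ by $U+\lambda(b_e^{\top}\mathbf 1_D)b_ev^{\top}$. Therefore

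$$(N-1)(\Phi'-\Phi)=2\lambda\,\mathbf 1_D^{\top}b_eb_e^{\top}GUv+\lambda^2\|x\|^2(b_e^{\top}\mathbf 1_D)^2\,b_e^{\top}Gb_e .$$

Average over $e$. The second term gives the last term of (4). By Lemma 1(a), the first term averages to

$$2\lambda\,\mathbf 1_D^{\top}\Lambda GUv=2\lambda\,\mathbf 1_D^{\top}Uv=2\lambda\sum_{i\in D}(w_i\cdot v-h_i\,\bar w\cdot v).$$

Finally, $\bar w\cdot v=|\bar w\cdot x|$, and $w_i\cdot v=-|w_i\cdot x|$ for $i\in D$. □

We can now prove the main result.

**THEOREM 2.** *Suppose Assumptions 1 and 2 and condition (1) hold. On every network and for every common source,*

$$\mathbb E M_r\ \le\ 2\,\mathbb E\sum_{t\ge1}\varepsilon_t\ \le\ \frac{\Phi_0}{\lambda\left(\frac{N}{N-1}\gamma-\lambda\kappa^2\right)} . \tag{5}$$

*Almost surely there are finitely many mistakes, and from some round on every agent labels every presented instance as $\bar f$ does. If instances are drawn independently from a distribution $\mu$, then almost surely every agent's final concept equals $\bar f$ $\mu$-almost everywhere.*

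PROOF. Condition on the history and on the instance of round $t$. A mistake occurs exactly when the pair lies in $\partial D$. So the expected contribution of the round to $M_r$ is

$$\sum_{e\in\partial D}p_er_e\le\sum_{i\in D}\sum_{e\ni i}p_er_e=2\varepsilon_t. \tag{6}$$

This proves the first inequality in (5).

By Assumption 2, the first term of (4) is at most $-2\lambda\Gamma\varepsilon_t$. By Assumption 1 and (6), the second is at most $2\lambda^2\kappa^2\varepsilon_t$. Hence

$$\mathbb E\Phi_t\le\mathbb E\Phi_{t-1}-2\delta\,\mathbb E\varepsilon_t. \tag{7}$$

Summing over $t$ and using $\Phi\ge0$ proves the second inequality.

By Lemma 1(b), a nonzero $\varepsilon_t$ exceeds $1/(2N)$. Thus almost surely only finitely many rounds have a dissenter, and the weights are eventually constant.

For independent instances, let $\bar\varepsilon_t=\int\varepsilon(x)\,d\mu(x)$, computed in the state before round $t$. By (5), $\sum_t\bar\varepsilon_t$ is almost surely finite. The sequence $\bar\varepsilon_t$ is eventually constant, so its final value is zero. □

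On the complete network, Lemma 1(c) and the choice $\lambda=\Gamma/(2\kappa^2)$ turn (5) into (2).

Under teacher production the instance is correlated with the pair, so Lemma 3 does not apply directly. Convergence under the same condition follows by comparison with a common source.

**THEOREM 3.** *Suppose Assumptions 1 and 2 and condition (1) hold.*

*(a) Let $X$ be finite and let the network be arbitrary. Suppose that in every round, given the history, each combination of an edge and an instance has probability at least $\eta>0$. Then almost surely all agents come to agree with $\bar f$ on all of $X$. The number of rounds needed has an exponentially decaying tail.*

*(b) Let $X\subseteq\mathbb R^n$ be arbitrary and let the network be complete. Use label-first production with any $\mu$ that gives both classes of $\bar f$ measure at least $\nu>0$. Then almost surely $M$ is finite and every final concept equals $\bar f$ $\mu$-almost everywhere. If moreover $2\lambda\kappa^2<\nu\Gamma$, then*

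$$\mathbb EM\le\frac{\Delta_\sigma}{N\lambda(\nu\Gamma-2\lambda\kappa^2)}. \tag{8}$$

Part (a) includes label-first production with any $\mu$ of full support, since the combination $(e,x)$ then has probability at least $p_e\mu(x)/2$.

PROOF. (a) View the state as one vector in $\mathbb R^{Nn}$. Its increments come from a finite set. Each has inner product $\lambda y(w_L-w_T)\cdot x\le0$ with the current state. By Theorem 1, there is a $B$ such that $\Phi\le B$ in every state reachable from the initial one.

From any such state, consider the common source that is uniform on $X$. Until all agents agree with $\bar f$ on $X$, the conditional expectation of $2\varepsilon_t$ is at least $1/(N|X|)$. By (5), the expected time to agreement is at most $m=\lceil N|X|B/\delta\rceil$. Hence some sequence of at most $m$ edges and instances leads to agreement.

The actual game follows this sequence with probability at least $\eta^m$, and agreement is permanent. So the probability of no agreement after $km$ rounds is at most $(1-\eta^m)^k$.

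(b) Call the game with independent instances from $\mu$ the *reference game*. Fix a state, and put

$$A_i=\{x:f_i(x)\ne\bar f(x)\},\qquad a=\frac1N\sum_i\mu(A_i).$$

Let $P$ and $Q$ be the probabilities of a mistake in the next round of the actual and reference games. The distribution $\mu_i$ produced by teacher $i$ satisfies $\mu_i\ge\mu/2$. Thus every event of a round has at least half its reference probability.

*Step 1: mistake probabilities.* A mistake between $i$ and $j$ requires $x\in A=A_i\cup A_j$. Let $q_y=\mu(\{\bar f=y\}\setminus A)$. Outside $A$ we have $f_i=\bar f$. So whenever $\mu(f_i=y)>0$,

$$\mu(A\mid f_i=y)=\frac{\mu(A\cap\{f_i=y\})}{\mu(A\cap\{f_i=y\})+q_y}\le\frac{\mu(A)}{\mu(A)+q_y}\le\frac{\mu(A)}\nu .$$

Hence $\mu_i(A)\le\mu(A)/\nu$, and averaging over pairs gives $P\le2a/\nu$.

On each instance some agent does not dissent, so at least $|D(x)|$ pairs disagree. Therefore

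$$P\le\frac{2a}\nu,\qquad Q\ge\frac{2a}{N-1},\qquad P\ge\frac Q2. \tag{9}$$

In both games, the states with $a=0$ are terminal, and from any other state a further mistake occurs almost surely.

*Step 2: the expected gap.* Let $g$ be as in Lemma 2, with $g=0$ if there is no mistake. For a given $x$, put $v=\bar f(x)x$. The sum of $g$ over all pairs is

$$\sum_{i\in D}\sum_{j\notin D}(w_j-w_i)\cdot v=N\sum_{i\in D}(\bar w-w_i)\cdot v .$$

Divide by $\binom N2$ and use $\mu_i\ge\mu/2$. In the actual game this gives

$$\mathbb Eg\ \ge\ \frac1{N-1}\int\sum_{i\in D(x)}\bigl(|w_i\cdot x|+\gamma\bigr)\,d\mu(x)\ \ge\ \Gamma a. \tag{10}$$

By Lemma 2, (9) and (10), the expected change of $V$ is at most $-\lambda(\nu\Gamma/2-\lambda\kappa^2)P$. Initially $V=\Delta_\sigma/(2N)$, so summing over rounds proves (8).

*Step 3: return to a bounded set.* Now assume only (1), and observe each game only at its mistakes. This gives two Markov chains, stopped when $a=0$.

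Let $H$ be the span of the support of $\mu$. The components of the weights orthogonal to $H$ never change, and $w\mapsto\int|w\cdot x|\,d\mu$ is a norm on $H$. Also,

$$\sum_{i\in D(x)}|w_i\cdot x|=\tfrac12\Bigl(\sum_i|w_i\cdot x|-N|\bar w\cdot x|\Bigr).$$

So (10) provides a $B>0$, depending on $\mu$ and the initial state, such that $\mathbb Eg\ge2\lambda\kappa^2$ whenever $V>B$. Conditioning on a mistake can only increase $\mathbb Eg$. By Lemma 2, each step of the actual chain from $\{V>B\}$ lowers $V$ by at least $\lambda^2\kappa^2$ in expectation. Since $V\ge0$, the chain returns to $\{V\le B\}$ almost surely.

*Step 4: termination.* Start from any state with $V\le B$. By Theorem 2 and Markov's inequality, the reference chain terminates within $m=\lceil2B/\delta\rceil$ steps with probability at least $1/2$.

By (9), in every nonterminal state the actual transition kernel is at least $Q/(2P)\ge\nu/(2N)$ times the reference kernel. So the actual chain terminates within $m$ steps with probability at least $\frac12(\nu/(2N))^m$. Step 3 and the strong Markov property now give termination almost surely. □

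### 4.4 Analysis of the convergence condition

Assumption 2 is close to necessary. If $\bar w\cdot x=0$, the agents can agree on $x$ only when every $w_i\cdot x$ is exactly zero. If they ever share a concept on $X$ with all margins at least $\gamma$, then averaging shows that Assumption 2 held from the start.

We next show that condition (1) cannot be relaxed, even to allow equality.

**THEOREM 4.** *Fix any network and any $\gamma,\kappa,\lambda>0$ with $\lambda\kappa^2\ge\Gamma$. There are a set $X=\{x,-x\}$ and initial weights satisfying Assumptions 1 and 2 for which $M=\infty$ almost surely. This holds both for the uniform common source and for label-first production with uniform $\mu$.*

PROOF. Take $\|x\|=\kappa$, and write $s=\lambda\kappa^2$ and $a_i=w_i\cdot x$.

If $s=\Gamma$, let $a_1=0$ and $a_2=\dots=a_N=s$. The average is $\gamma$. There are no mistakes on $-x$, and a mistake on $x$ exchanges the values $0$ and $s$.

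If $s>\Gamma$, choose $a_1\in(-s,0)$ so close to zero that $a_2=\dots=a_N=(N\gamma-a_1)/(N-1)$ lies in $(0,s)$. A mistake on either instance replaces values $a_i>0>a_j$ by $a_i-s$ and $a_j+s$. These remain in $(-s,s)\setminus\{0\}$, with their signs exchanged.

In both cases, exactly one agent dissents on $x$ at all times. Every round therefore has a mistake with conditional probability at least one quarter of the smallest edge probability. □

The mistake bound is also exact, up to an additive term that does not depend on the initial weights. The idea is to present instances on which a single agent dissents, with margin zero. Put $\chi=\|G\|/(N-1)$, where $\|G\|$ is the operator norm, so that $\Phi\le\chi\sum_i\|u_i\|^2$.

**THEOREM 5.** *Fix any network and any $\gamma,\kappa,\lambda>0$ satisfying (1). Let $\omega\in\mathbb R^{N+2}$ be a unit vector. Let $v_1,\dots,v_N$ be orthogonal to $\omega$, with sum zero and with the vectors $v_i/h_i$ distinct. For all sufficiently large $\rho$, the initial weights $w_i=h_i\rho\,\omega+v_i$ admit a common source obeying Assumptions 1 and 2 such that*

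$$\mathbb EM_r\ge\frac{\Phi_0-5\chi N^2\gamma^2/\kappa^2}{\delta}.$$

Here $\Phi_0$ does not depend on $\rho$, and scaling the $v_i$ makes it arbitrarily large. So the ratio of this lower bound to (5) tends to $1$.

PROOF. We have $\bar w=\rho\omega$. All instances will have the form $x=(\gamma/\rho)\omega+z$ with $z\perp\omega$, so that $\bar w\cdot x=\gamma$. Write the current weights as $w_i=c_i\rho\,\omega+v_i$ with $v_i\perp\omega$. Then $\sum_ic_i=N$ and $\sum_iv_i=0$. Initially $c_i=h_i$, and a mistake changes each $c_i$ by at most $\lambda\gamma/\rho^2$.

Fix a horizon $m\ge2$, to be chosen below. Take $\rho$ so large that $\gamma/\rho\le\kappa/2$ and that, throughout the first $m$ rounds,

$$c_i>0\ \text{ for all } i,\qquad \sum_i(c_i-h_i)^2\rho^2\le\gamma^2/\kappa^2. \tag{11}$$

Put $\xi_i=v_i/c_i$. Call a state *active* if $\max_i\|\xi_i\|>2\gamma/\kappa$.

*The source.* In an inactive state, and in all rounds after the $m$-th, take $z=0$. Then nobody dissents. Otherwise choose $i$ maximizing $\|\xi_i\|$ and take

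$$z=-\gamma\,\xi_i/\|\xi_i\|^2+\zeta ,$$

where $\zeta$ is orthogonal to $\omega$ and to all $v_j$, and has the length that makes $\|x\|=\kappa$. That length is positive, and the available subspace has dimension at least two. So there are infinitely many choices of $\zeta$.

We choose $\zeta$ so that the $\xi_j$ remain distinct whichever edge is drawn. To see that this is possible, note that a collision after an update has the form

$$(v_j+\sigma_j\lambda z)/c_j'=(v_k+\sigma_k\lambda z)/c_k',$$

where $\sigma_j,\sigma_k\in\{0,\pm1\}$ and the positive numbers $c_j',c_k'$ do not depend on $\zeta$. If $\sigma_j=\sigma_k=0$, the collision is excluded by induction. Otherwise exactly one of them is zero or they have opposite signs, so at most one $z$ solves the equation. Only finitely many $\zeta$ are ruled out.

*Equality in the drift.* In an active round,

$$w_j\cdot x=c_j\gamma\bigl(1-\xi_j\cdot\xi_i/\|\xi_i\|^2\bigr).$$

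This is zero for $j=i$. It is positive for $j\ne i$, because $\|\xi_j\|\le\|\xi_i\|$ and $\xi_j\ne\xi_i$. Thus $D=\{i\}$, and (4) shows that (6) and (7) are equalities. They are also equalities in rounds with $z=0$. For every $\ell$, therefore,

$$\mathbb EM_r\ge(\Phi_0-\mathbb E\Phi_\ell)/\delta. \tag{12}$$

*The remaining potential.* In an inactive state, (11) and $\sum_jc_j^2\le N^2$ give

$$\Phi\le\chi(4N^2+1)\gamma^2/\kappa^2 .$$

To handle active states, consider a mistake between the dissenter $i$ and an agent $j$. It changes $\sum_k\|u_k\|^2$ by $2\lambda(u_i-u_j)\cdot x+2\lambda^2\kappa^2$, and

$$(u_i-u_j)\cdot x=(w_i-w_j)\cdot x+(h_j-h_i)\gamma\le N\gamma.$$

Hence $\Phi_\ell\le C\ell$ for all $\ell\ge1$, with $C$ independent of $m$ and $\rho$.

Let $\pi_\ell$ be the probability that the state after $\ell$ rounds is active. An active round has $2\varepsilon_t>1/N$, so (5) gives $\sum_{\ell=1}^{m-1}\pi_\ell\le N\Phi_0/\delta$. Since $\sum_{\ell=1}^{m-1}1/\ell\ge\ln m$, some $\ell$ with $1\le\ell<m$ satisfies

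$$\ell\pi_\ell\le N\Phi_0/(\delta\ln m).$$

Choose $m$, before choosing $\rho$, so that $CN\Phi_0/(\delta\ln m)\le\chi\gamma^2/\kappa^2$. For this $\ell$,

$$\mathbb E\Phi_\ell\le\chi(4N^2+2)\gamma^2/\kappa^2\le5\chi N^2\gamma^2/\kappa^2,$$

and (12) completes the proof. □

As an illustration, take the ring with uniform edge probabilities, where $r_e=h_i=1$ by symmetry. Place the $v_i$ in order at the vertices of a large regular $N$-gon. The columns of $U$ then lie in the eigenspace of $\Lambda$ for its smallest positive eigenvalue $4\sin^2(\pi/N)/N$, so

$$\Phi_0=\frac{\Delta_\sigma}{4(N-1)\sin^2(\pi/N)}.$$

The complete network has $\Phi_0=\Delta_\sigma/(2N)$. Theorems 2 and 5 thus give the factor of order $N^2$ stated in Section 2.2.

### 4.5 Discussion

The proof of Theorem 2 has three further consequences. First, a bound remains when the mean concept has no margin at all.

**COROLLARY 1.** *Suppose Assumption 1 holds, and take any $\gamma$ satisfying (1). For a common source, let $S_m$ count the rounds among the first $m$ whose instance has $|\bar w\cdot x|<\gamma$. The expected contribution of the first $m$ rounds to $M_r$ is at most $(\Phi_0+2\lambda\Gamma\,\mathbb ES_m)/\delta$.*

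PROOF. In a round counted by $S_m$, (4) and (6) bound the conditional drift of $\Phi$ by $2\lambda^2\kappa^2\varepsilon_t\le-2\delta\varepsilon_t+2\lambda\Gamma$. In other rounds it is at most $-2\delta\varepsilon_t$. Sum over rounds and apply (6). □

Second, the agents need not know $\gamma$, $\kappa$, $N$ or the network.

**COROLLARY 2.** *Let $X$ be finite with $0\notin X$, and draw instances independently from a distribution of full support. In round $t$ use a predetermined rate $\lambda_t>0$, where $\lambda_t\to0$ and $\sum_t\lambda_t=\infty$. On every network and for Lebesgue-almost every initial state, all agents agree with $\bar f$ on $X$ after finitely many rounds, almost surely.*

PROOF. Outside a finite union of hyperplanes of initial states, $\gamma=\min_{x\in X}|\bar w\cdot x|$ is positive. The potential does not depend on the rate. So for all large $t$, (7) gives $\mathbb E\Phi_t\le\mathbb E\Phi_{t-1}-\lambda_t\Gamma\,\mathbb E\varepsilon_t$, and hence $\sum_t\lambda_t\mathbb E\varepsilon_t<\infty$. If agreement failed forever with positive probability, $\mathbb E\varepsilon_t$ would be bounded away from zero. This contradicts $\sum_t\lambda_t=\infty$. □

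Third, the result extends to multiple categories, a direction proposed in [13]. We use the representation of Collins's structured perceptron [4] (for the multiclass case, see also [5]). Let $Y$ be a finite label set and $\psi:X\times Y\to\mathbb R^n$ a feature map. Let $f_i(x)$ maximize $w_i\cdot\psi(x,y)$ over $y$, with ties broken in a fixed order, and define $\bar f$ likewise from $\bar w$. When agents $i$ and $j$ disagree, $i$ adds

$$\lambda\bigl(\psi(x,f_j(x))-\psi(x,f_i(x))\bigr)$$

to its weights, and $j$ subtracts the same vector.

**COROLLARY 3.** *Suppose that $\|\psi(x,y)-\psi(x,y')\|\le\kappa$ for all $x,y,y'$, and that $\bar w\cdot(\psi(x,\bar f(x))-\psi(x,y))\ge\gamma$ whenever $y\ne\bar f(x)$. Under (1), all conclusions of Theorem 2 hold, with no dependence on $|Y|$.*

PROOF. Let $Z$ have rows $z_i=\psi(x,\bar f(x))-\psi(x,f_i(x))$. Drawing $e$ adds $\lambda b_eb_e^{\top}Z$ to $U$. Expanding as in Lemma 3 gives

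$$\mathbb E\Phi'-\Phi=\frac{2\lambda}{N-1}\sum_iu_i\cdot z_i+\lambda^2\sum_{e=\{i,j\}}p_er_e\|z_i-z_j\|^2 .$$

For $i\notin D$ we have $z_i=0$. For $i\in D$ we have $w_i\cdot z_i\le0$ and $\bar w\cdot z_i\ge\gamma$, so $u_i\cdot z_i\le-h_i\gamma$. Every disagreeing edge has an end in $D$, so the sum of $p_er_e$ over disagreeing edges is at most $2\varepsilon_t$. This replaces (6) and yields (7). The rest of the proof is unchanged. □

## 5. CONCLUSION AND FUTURE WORK

The concept formed by the mutual perceptron algorithm is that of the average initial weight vector. Convergence to it is guaranteed by one inequality, $\lambda\kappa^2<\gamma N/(N-1)$, which can be checked before play begins and is sharp on every connected network. For a common source, the network affects only the cost of agreement, and we have determined the worst-case cost to leading order.

Teacher production is less completely understood. Theorem 3 establishes the same threshold for finite instance sets on all networks, and for label-first production from general distributions on the complete network. Its explicit mistake bound, however, requires the complete network and a smaller learning rate. Sharp mistake bounds for teacher production on general networks remain open.
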